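# How Many Shapes Does an Offset-Normal Factor Analyzer Need? A Sharp Fourth-Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of offset-normal shape factor analyzers (MOSFA) describe Gaussian planar landmarks that are observed only through their shapes. Huang, Styner and Zhu (2015) obtained a local penalized likelihood maximizer with error of order $(p_n/n)^{1/2}$ when $p_n^4/n\to0$, where $p_n$ is the number of parameters and $n$ is the sample size. We show that the fourth power cannot be lowered if consistency is to be uniform. Consider one component with $k$ landmarks, a fixed number of factors, a well-conditioned covariance, and relative noise level $\sigma\le1$. For all $k$ above a constant, the minimax error for the mean and covariance, modulo similarity and the sign of one covariance entry, is of order $\min\{1,\ k^{1/2}\sigma^{-2}n^{-1/8}\}$. The lower bound comes from an explicit pair of one-factor and two-factor models. A two-stage moment estimator matches it without logarithmic loss. For mixtures with at least two factors, a fixed number of separated clusters, nonvanishing weights and fixed small $\sigma$, uniformly consistent estimation as $k\to\infty$ is possible if and only if $p_n^4/n\to0$.

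**Keywords:** Factor analysis; Minimax lower bound; Moment comparison; Offset-normal shape distribution; Radau quadrature

## 1 Introduction

Automatic segmentation produces outlines with many landmarks, so the dimension of a shape model is often comparable to the number of subjects. A standard model takes the landmarks to be Gaussian and discards their location, size and orientation (Goodall, 1991; Dryden and Mardia, 1991). Huang et al. (2015) added a factor covariance and a mixture structure, and used the resulting MOSFA model to cluster corpus callosum outlines. Their Theorem 2 places a local maximizer of a penalized likelihood within $O_p\{(p_n/n)^{1/2}\}$ of the truth when $p_n^4/n\to0$. With fixed numbers of factors, components and covariates, $p_n$ is proportional to $k$. The same growth condition appears in the general theory of Fan and Peng (2004), and one might expect a finer analysis to reduce it to $p_n/n\to0$.

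Deciding this involves three difficulties. First, variation in size and orientation is seen only indirectly, and the two effects can cancel to high order. Second, an observable moment must be invariant to scale, so its denominator has an unknown distribution. Third, estimating fourth moments in all directions at once costs an additional factor $k$ in sample size, which a sharp bound must avoid.

Earlier work on this model concerns identifiability, computation and the mean shape. Lele (1993) and Lele and McCulloch (2002) studied which covariance parameters survive the removal of rigid motions. Kent and Mardia (1997) and Le (1998) studied the consistency of Procrustes means, and Bigot and Charlier (2011) estimated a smooth mean curve with growing $k$. Welling (2005) and Kume and Welling (2010) gave EM algorithms for offset-normal laws. We know of no earlier matching bounds in $(n,k,\sigma)$ for the covariance. The closest methods come from Euclidean Gaussian mixtures, where Wu and Yang (2020) combined quadrature with moment comparison and Bui (2026) extended that approach to high dimensions. We use the same general strategy, although in Bui's problem the consistency threshold is linear in the dimension.

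This paper determines the worst-case estimation error for well-conditioned shape factor analyzers with a fixed number of factors. Once $k$ exceeds a constant, the required sample size is of order $k^4\sigma^{-16}$, and beyond it the error decreases as $n^{-1/8}$. The hard instances have independent isotropic errors and at most two factors, and their mean shape can be arbitrary and known.

Section 2 gives the model, the hard instances, the estimator and the main theorems. Section 3 discusses their scope. All proofs are in the supplementary document that follows the references.

## 2 Methodology

### 2.1 Offset-normal shape factor analyzers

Let $d=k-1$. After translation is removed, a configuration is a preform $X\in\mathbb C^d\cong\mathbb R^{2d}$. Its shape is the complex line through $X$, which is almost surely equivalent to its Bookstein coordinates. We write $f^*x$ for the Hermitian product and $\langle f,x\rangle=\mathrm{Re}\,f^*x$, so that $\mathrm{Im}\,f^*x=\langle if,x\rangle$. Covariance matrices act on $\mathbb R^{2d}$. We put $\Sigma[f,g]=\langle f,\Sigma g\rangle$ and $(f\otimes g)x=\langle g,x\rangle f$.

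Fix $q\ge0$ and $K\ge2$. For $0<\sigma\le1$, set
$$\rho=d/\sigma^2,\qquad N=\rho^2/d,\qquad\text{so that}\quad d\le\rho\le N .$$
Let $\Theta$ consist of all $\theta=(\mu,\Sigma)$ such that
$$\rho/2\le|\mu|^2\le2\rho,\qquad \Sigma=\Lambda\Lambda^T+\Omega,\qquad I\preceq\Omega,\qquad \Sigma\preceq KI, \tag{1}$$
where $\Lambda$ is $2d\times q$ and $\Omega$ is diagonal. Thus $\sigma$ is, up to constants, the noise at one landmark divided by the root mean square landmark coordinate. We observe the shapes of $n$ independent copies of $X\sim\mathcal N(\mu,\Sigma)$, and $P_\theta$ denotes the law of one shape.

For a nonzero $c\in\mathbb C$, the parameter $(\mu_c,\Sigma_c)$ of $cX$ gives the same shape law. One further sign can be invisible. Put
$$u=\mu/|\mu|,\qquad \gamma=\Sigma[u,iu],\qquad \Sigma^\#=\Sigma-2\gamma(u\otimes iu+iu\otimes u).$$
Here $\gamma$ is the covariance between the size and rotation directions, and $\Sigma^\#$ reverses its sign. We use the loss
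$$L(\theta',\theta)=\inf_{c\ne0}\Big\{|\mu'_c-\mu|+\min\big(\|\Sigma'_c-\Sigma\|_F,\ \|\Sigma'_c-\Sigma^\#\|_F\big)\Big\},\qquad \ell=\min(1,L). \tag{2}$$

Unless stated otherwise, constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $q$ and $K$. The same holds for the threshold $k_0$ below.

### 2.2 Two analyzers with almost the same shape distribution

Let $u$ be a unit vector and let $X=Wu+Y$. Here $Y$ is a standard real Gaussian vector on $\{y:u^*y=0\}$, and $W$ is an independent Gaussian variable in $\mathbb C$. The shape of $X$ is equivalent to $Y/W$, whose law depends on $W$ only through the law of $|W|^2$. If $EW>0$, conjugating $W$ therefore preserves the shape law and turns $\Sigma$ into $\Sigma^\#$. This explains the minimum in (2).

For $0<t\le1/24$, consider two parameters of this form:
$$\begin{aligned}
\theta_0:&\quad \mu_0=\big(\sqrt{\rho+9t}+i\sqrt{3t}\big)u, &\Sigma_0&=I+8t\,u\otimes u,\\
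\theta_1:&\quad \mu_1=\sqrt\rho\,u, &\Sigma_1&=I+8t\,u\otimes u+12t\,iu\otimes iu .
\end{aligned}\tag{3}$$
The first has one factor and the second has two. The coefficients make the first three moments of $|W|^2$ agree.

**Proposition 1 (Indistinguishability).** *There is an absolute constant $C$ such that, for all $k\ge3$, $n\ge1$, $0<\sigma\le1$, $0<t\le1/24$ and unit $u$,*
$$\mathrm{TV}\big(P_{\theta_0}^{\,n},P_{\theta_1}^{\,n}\big)\le C\sqrt n\,t^4/N^2=C\sqrt n\,t^4\sigma^8/d^2 .$$

Take $t=1/24$. The variance in direction $iu$ is then $1$ in one model and $3/2$ in the other, so a bounded number of preforms distinguishes them. From $n=o(k^4\sigma^{-16})$ shapes, no test does asymptotically better than guessing. This applies in particular to every rule for selecting the number of factors.

### 2.3 A two-stage moment algorithm

We measure the size of an observation four times, using the noise in four disjoint sets of landmarks. Using independent repeated measurements to remove an unknown error law is an old idea (Kotlarski, 1967).

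Partition $\{1,\dots,d\}$ into blocks $G_1,\dots,G_4$, each of size at least $d/5$. Let $\mathcal A$ be the set of indices $\alpha=(J,f_1,\dots,f_4,V_1,\dots,V_4)$, where

- $J$ is a nonempty subset of $\{1,2,3,4\}$;
- $f_j\in\mathbb C^d$ and $|f_j|\le2$;
- $V_j\subset\mathbb C^{G_j}$ is a complex subspace of dimension at most $2q+24$.

Let $\Pi_j$ be the orthogonal projection of $\mathbb C^d$ onto $\mathbb C^{G_j}\cap V_j^\perp$. Define
$$Q_f=|f^*X|^2,\qquad \xi_j=d/|\Pi_jX|^2,\qquad U_j=Q_{f_j}\xi_j,$$
with $\xi_j=0$ if the denominator vanishes. Each $U_j$ is a function of the shape. For five independent observations $X^0,\dots,X^4$, let
$$h_\alpha=\begin{cases}N^{-1/2}U_j(X^0), & J=\{j\},\\[2pt] N^{-|J|/2}\prod_{j\in J}\{U_j(X^0)-U_j(X^j)\}, & |J|\ge2,\end{cases}\qquad T_\alpha(\theta)=E_\theta h_\alpha .$$

A pilot value $\tilde\theta$, with $\tilde u=\tilde\mu/|\tilde\mu|$, determines the complex subspace
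$$\mathcal E(\tilde\theta)=\mathrm{span}\big\{\tilde\mu,\ E_{\tilde\theta}[(\tilde u^*X)X]\big\}.$$
Choose an orthonormal basis $e_1,e_2$ of it, with $e_2=0$ if its dimension is one. Put $\mathcal F=\{e_1,e_2,e_1+e_2,e_1+ie_2\}$, and let $V_j^\circ$ be the coordinate projection of $\mathcal E(\tilde\theta)$ onto $\mathbb C^{G_j}$.

Let $\mathcal A(\tilde\theta)$ consist of those $\alpha\in\mathcal A$ with $f_j\in\mathcal F$ and $V_j\supset V_j^\circ$ for all $j$. For such $\alpha$, let $\alpha^\circ$ be the index obtained by replacing every $V_j$ with $V_j^\circ$.

Let $n'=\lfloor n/10\rfloor$, let $C_1$ be a large constant, and put $v=C_1d$. The *clipped mean at scale $b$* of $n'$ numbers is their average after each has been clipped to within $b(n'/v)^{1/4}$ of their median.

**Algorithm 1.** Form two disjoint samples, each of $n'$ quintuples.

1. On the first sample, let $\hat T_\alpha$ be the clipped mean of $h_\alpha$ at scale $C_1$, for $\alpha\in\mathcal A$.
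2. Choose $\tilde\theta\in\Theta$ to minimize $\sup_{\mathcal A}|\hat T_\alpha-T_\alpha(\cdot)|$.
3. On the second sample, for $\alpha\in\mathcal A(\tilde\theta)$, let $\check T_\alpha$ be the ordinary mean of $h_{\alpha^\circ}$ plus the clipped mean of $h_\alpha-h_{\alpha^\circ}$ at scale $C_1/\sqrt d$.
4. Choose $\hat\theta\in\Theta$ to minimize $d^{-1/2}\sup_{\mathcal A}|\hat T_\alpha-T_\alpha(\cdot)|+\sup_{\mathcal A(\tilde\theta)}|\check T_\alpha-T_\alpha(\cdot)|$.

Both minimizations are carried out to within $1/n$.

### 2.4 Stability and minimax properties

Let $D(\theta,\theta')=\sup_{\mathcal A}|T_\alpha(\theta)-T_\alpha(\theta')|$, and let $D_{\tilde\theta}$ be the same supremum over $\mathcal A(\tilde\theta)$. The next result shows that full accuracy is needed only on the smaller index set.

**Proposition 2 (Stability).** *There is $c_0>0$ with the following property. Let $k\ge k_0$, $0<\delta\le c_0$ and $\eta=\delta^4/N^2$. If $\theta,\theta',\tilde\theta\in\Theta$ satisfy*
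$$D(\theta,\tilde\theta)\le\sqrt d\,\eta,\qquad D(\theta',\tilde\theta)\le\sqrt d\,\eta,\qquad D_{\tilde\theta}(\theta,\theta')\le\eta,$$
*then $L(\theta',\theta)\lesssim\delta$.*

**Theorem 1 (Minimax rate).** *Fix $q\ge0$ and $K\ge2$. For all $k\ge k_0$, $n\ge1$ and $0<\sigma\le1$,*
$$\inf_{\hat\theta}\ \sup_{\theta\in\Theta}E_\theta\,\ell(\hat\theta,\theta)\ \asymp\ \varepsilon_n:=\min\Big\{1,\ \frac{\sqrt k}{\sigma^2\,n^{1/8}}\Big\}.$$
*Algorithm 1 attains the upper bound when $n\ge N^4$, and any estimator does otherwise. If $q\ge2$, the lower bound also holds when the shape of $\mu$ is fixed at any known value.*

Now consider MOSFA models with $M$ components $\theta^{(1)},\dots,\theta^{(M)}\in\Theta$ and a common $\Omega$. The mixing proportions are logistic in i.i.d. covariates of fixed dimension. We assume:

- every component has marginal probability at least $\pi_0$, where $0<\pi_0\le1/M$;
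- the component means are at pairwise shape distance at least $30\sqrt K\sigma$, where the shape distance between $x$ and $y$ is $\arccos\{|x^*y|/(|x||y|)\}$.

The loss is the largest componentwise value of $\ell$ after the best relabeling.

**Theorem 2 (The fourth power is necessary and sufficient).** *Fix $q\ge2$, $K\ge2$, $M$ and $\pi_0$, and let constants depend on these four quantities. Let $0<\sigma\le1/(20\sqrt K)$. For $k\ge k_0$ and $n\le e^{d/2}$, the minimax risk over this class of mixtures is of order $\varepsilon_n$. If $\sigma$ is fixed and $k=k_n\to\infty$, with no upper restriction on $n$, the minimax risk tends to zero if and only if $p_n^4/n\to0$.*

## 3 Conclusion

For the separated mixtures of Theorem 2, the growth condition of Huang et al. (2015) is exactly the condition for uniform consistency. At fixed $\sigma$ and $n\le e^{d/2}$, the best uniform rate is $p_n^{1/2}n^{-1/8}$. Since $\ell$ is at most a constant times the Euclidean error in $(\mu,\Lambda,\Omega)$, the lower bound applies to their norm as well. Their theorem concerns the existence of a local maximizer near a given true value, which is a different kind of statement. Ours shows that no rule for choosing a maximizer, and no other estimator, achieves $(p_n/n)^{1/2}$ uniformly over this class.

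The results have three limitations. First, they are worst-case statements about the parameters, and the obstruction is the variance in the rotation direction. They do not say that clustering is hard; the proof of Theorem 2 in fact recovers all labels with high probability. Second, Algorithm 1 uses $q$, $K$ and $\sigma$, and we do not claim that it runs in polynomial time. Third, the lower bound extends to every larger covariance class, but the upper bound uses the factor structure with $q$ fixed. We do not know whether order $k^4$ shapes suffice for an unrestricted covariance.

## Supplementary Document

### S1 Proof of Proposition 1

**Step 1: a quadrature identity.** If $A\sim\mathcal N(m,\lambda)$ is real, then
$$Ee^{-zA^2/2}=(1+\lambda z)^{-1/2}\exp\Big\{-\frac{m^2z}{2(1+\lambda z)}\Big\}.$$
Hence, under $\theta_s$ for $s\in\{0,1\}$, the variable $Q_s=|W|^2$ has transform
$$\mathcal L_s(z)=Ee^{-zQ_s/2}=\frac1{1+z}\exp\Big\{-\frac12\int\frac z{1+xz}\,\nu_s(dx)\Big\}, \tag{4}$$
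where, writing $\delta_x$ for a point mass,
$$\begin{aligned}
\nu_0&=\mathrm{Leb}_{[1,1+8t]}+(\rho+9t)\delta_{1+8t}+3t\,\delta_1,\\
\nu_1&=\mathrm{Leb}_{[1,1+8t]}+\rho\,\delta_{1+8t}+\mathrm{Leb}_{[1,1+12t]} .
\end{aligned}$$
The integrals of $1$, $x-1$ and $(x-1)^2$ against $\nu_1-\nu_0$ are $12t-12t$, $72t^2-72t^2$ and $576t^3-576t^3$. This is the two-point Radau rule. Since $\nu_1-\nu_0$ has total variation $24t$, Taylor's formula gives a function $\kappa$ on $[1,1+12t]$ such that, for smooth $\psi$,
$$\int\psi\,d(\nu_1-\nu_0)=\int\psi'''(x)\kappa(x)\,dx,\qquad \int|\kappa|\le Ct^4. \tag{5}$$

**Step 2: interpolation.** For $0\le s\le1$, let $\nu_s=(1-s)\nu_0+s\nu_1$. This measure is supported on $[1,3/2]$ and has mass at least $\rho$. Formula (4) defines the law of $Q_s=\chi_2^2+Z$. Here $Z$ is an independent compound Poisson variable, with jumps $x\chi_2^2$ at intensity $\nu_s(dx)/(2x)$. The density of $Q_s$ is
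$$r_s(w)=\tfrac12E\big[e^{-(w-Z)/2}1\{Z\le w\}\big]>0,\qquad w>0 .$$
Thus $e^{w/2}r_s(w)$ is nondecreasing. Also $r_s(w)\le P(Z\le w)\le e^{w/2}Ee^{-Z/2}\le e^{w/2-\rho/5}$. For $b>0$ these facts give
$$r_s(w-b)\le e^{b/2}r_s(w),\qquad E(Q_s+b)^{-8}\le(5/\rho)^8+e^{-\rho/10}b^{-7}\le C\rho^{-8}(1+b^{-7}), \tag{6}$$
where the expectation was split at $Q_s=\rho/5$.

**Step 3: information along the path.** Given $|W|^2=w$, the density of $Y/W$ is $\phi(y|w)=(w/2\pi)^{d-1}e^{-w|y|^2/2}$. Put $g_s(y)=E\phi(y|Q_s)$.

Apply (5) to $\psi(x)=z/(1+xz)$. By (4),
$$\partial_s\mathcal L_s(z)=3\int\kappa(x)\,z^4(1+xz)^{-4}\mathcal L_s(z)\,dx .$$
The factor $(1+xz)^{-4}$ is the transform of $B_x=x\chi^2_8$, and $z^4e^{-zw/2}=16\,\partial_w^4e^{-zw/2}$. Applying $(2\pi)^{1-d}(-2\partial_z)^{d-1}$ at $z=|y|^2>0$ gives
$$\partial_sg_s(y)=48\int\kappa(x)\,E\phi^{(4)}(y|Q_s+B_x)\,dx, \tag{7}$$
where $\phi^{(4)}=\partial_w^4\phi$ and $B_x$ is independent of $Q_s$.

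For small $a$ and $a'$, direct integration gives
$$\int\frac{\phi(y|w(1+a))\,\phi(y|w(1+a'))}{\phi(y|w)}\,dy=\Big(1+\frac{aa'}{1+a+a'}\Big)^{d-1}.$$
The right side has modulus at most $e^{1/8}$ for complex $|a|,|a'|\le1/(4\sqrt d)$. Cauchy's estimate for $\partial_a^4\partial_{a'}^4$ therefore yields $\int(\phi^{(4)})^2/\phi\,dy\le Cd^4w^{-8}$. By Cauchy–Schwarz and (6),
$$\int\frac{\{E\phi^{(4)}(y|Q_s+b)\}^2}{g_s(y)}\,dy\le Cd^4\int_b^\infty\frac{r_s(w-b)^2}{r_s(w)\,w^8}\,dw\le\frac{Cd^4}{\rho^8}\,e^{b/2}(1+b^{-7}).$$

The density of $B_x$ is at most $Cb^3e^{-b/3}$ for $1\le x\le3/2$. Minkowski's inequality in (7) now gives
$$\big\|\partial_sg_s/\sqrt{g_s}\big\|_2\le\frac{Ct^4d^2}{\rho^4}\int_0^\infty b^3e^{-b/12}(1+b^{-7/2})\,db\le\frac{Ct^4}{N^2}.$$
Integrating over $s$ bounds $\|\sqrt{g_1}-\sqrt{g_0}\|_2$ by $Ct^4/N^2$. The total variation distance between the $n$-fold products is at most $\sqrt n$ times this norm. ∎

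### S2 A comparison lemma in the plane

The test polynomials below follow the classical sign-change method for moment problems (Karlin and Studden, 1966).

**Lemma 1.** *Let $F,F'$ be Gaussian in $\mathbb C\cong\mathbb R^2$, with covariance matrices $S,S'$ of norm $O(1)$. Suppose the first four cumulants of $|F|^2$ and $|F'|^2$ differ by at most $\epsilon^4$, where $\epsilon>0$. Then $|\mathrm{tr}\,S-\mathrm{tr}\,S'|\lesssim\epsilon$.*

*Suppose also that $w=|EF|^2\gtrsim\rho$ and $w'=|EF'|^2\gtrsim\rho$, and that each variable has been rotated to have positive mean. Then*
$$|S_{11}-S'_{11}|\lesssim(\epsilon^2+\epsilon^4)/\rho,\qquad \big||S_{12}|-|S'_{12}|\big|\lesssim(\epsilon+\epsilon^2)/\sqrt\rho .$$

*Proof.* Let $\lambda_1\le\lambda_2$ be the eigenvalues of $S$. Let $w_1,w_2$ be the squared coordinates of $EF$ in a corresponding eigenbasis. The $l$-th cumulant of $|F|^2$ is $2^{l-1}l!\sum_j(w_j\lambda_j^{l-1}+\lambda_j^l/l)$. Hence every polynomial $\psi$ of degree at most three with bounded coefficients satisfies
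$$\sum_{j=1}^2\Big\{w_j\psi(\lambda_j)-w'_j\psi(\lambda'_j)+\int_{\lambda'_j}^{\lambda_j}\psi\Big\}=O(\epsilon^4). \tag{8}$$

Let $I_j$ be the interval between $\lambda_j$ and $\lambda'_j$. Let $\Delta$ be the larger of the two lengths, and let $s\ge\Delta$ be the diameter of $I_1\cup I_2$. We claim that
$$\Delta s\lesssim\epsilon^2. \tag{9}$$
By symmetry, assume $\lambda_2\ge\lambda'_2$. If $s>10\Delta$, the two intervals are at distance at least $0.8s$, and we let $x_0$ be the midpoint of the gap. Choose
$$\psi(x)=\begin{cases}(x-\lambda_1)(x-\lambda'_2), & \lambda_1<\lambda'_1,\\ (x-\lambda'_1)(x-\lambda'_2)^2, & \lambda_1\ge\lambda'_1,\ s\le10\Delta,\\ (x-\lambda'_1)(x-\lambda'_2)(x-x_0), & \lambda_1\ge\lambda'_1,\ s>10\Delta .\end{cases}$$
In each case $\psi(\lambda_j)\ge0\ge\psi(\lambda'_j)$ and $\int_{\lambda'_j}^{\lambda_j}\psi=\int_{I_j}|\psi|$. All terms in (8) are then nonnegative, so $\int_{I_j}|\psi|\lesssim\epsilon^4$ for both $j$.

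A monic polynomial of degree $l\le3$ has $L^1$ norm $\gtrsim\Delta^{l+1}$ on an interval of length $\Delta$. Since $\Delta$ is bounded, this gives $\Delta^4\lesssim\epsilon^4$, which proves (9) when $s\le10\Delta$. When $s>10\Delta$, the value of $|\psi|$ on $I_j$ is at least a constant times $s^2$ times the distance to one endpoint. Thus $s^2\Delta^2\lesssim\epsilon^4$, and (9) holds again. In particular $\Delta\lesssim\epsilon$, which proves the trace bound.

With positive means, $\sum_jw_j\psi(\lambda_j)=w\,\psi(S)_{11}$. Both $a=S_{11}$ and $a'=S'_{11}$ lie in the convex hull of $I_1\cup I_2$. Taking $\psi=1$, $x-a$ and $(x-a)^2$ in (8), and using (9), gives
$$|w-w'|\lesssim\epsilon+\epsilon^4,\qquad w'|a-a'|\lesssim\epsilon^2+\epsilon^4,$$
$$\big|wS_{12}^2-w'S_{12}'^{\,2}-w'(a-a')^2\big|\lesssim\epsilon^2+\epsilon^4 .$$
The second inequality is the bound for $S_{11}$. Since $|a-a'|$ is bounded, the second and third imply $\big|\sqrt w|S_{12}|-\sqrt{w'}|S'_{12}|\big|\lesssim\epsilon+\epsilon^2$. The first implies $|\sqrt w-\sqrt{w'}|\lesssim\epsilon+\epsilon^2$, on treating $\epsilon\le1$ and $\epsilon>1$ separately. The bound for $S_{12}$ follows. ∎

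### S3 Proof of Proposition 2

Throughout this section, $k\ge k_0$, $\delta\le c_0$ and $\eta=\delta^4/N^2$, with $k_0$ large and $c_0$ small.

For any index, $|\Pi_jX|^2$ stochastically dominates a central chi-square variable with at least $2(d/5-2q-24)$ degrees of freedom, because $\Sigma\succeq I$. Hence
$$\|\xi_j\|_{L^{64}}\lesssim1\quad\text{uniformly over }\Theta\text{ and }\mathcal A. \tag{10}$$

**Lemma 2.** *Let $\theta,\theta',\tilde\theta\in\Theta$ and $D(\theta,\theta')\le2\sqrt d\,\eta$. After rescaling $\theta'$ by a positive number $c\asymp1$, the following hold for all $|f|,|g|\le2$.*

1. *The two values of $EQ_f$ differ by $O(\eta\rho)$.*
2. *The two values of $\mathrm{Cov}(Q_f,Q_g)$ differ by $O(\delta^4)$.*
3. *The first four cumulants of $Q_f$ differ by $O(\sqrt d\,\delta^4)$.*
4. *If $D_{\tilde\theta}(\theta,\theta')\le\eta$ and $f\in\mathcal F$, these cumulants differ by $O(\delta^4)$.*

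*Proof.* Put $f_0=\mu/|\mu|$ and fix $f_1,\dots,f_4$. Let $V_j$ be the complex span of $V_j^\circ$ and the restrictions to $G_j$ of the following vectors, taken for both $\theta$ and $\theta'$: the mean, the $q$ columns of $\Lambda$, and $\Omega f_l$ and $\Omega(if_l)$ for $0\le l\le4$. Its dimension is at most $2+2(q+11)=2q+24$.

Under either parameter, write $X=\mu+\Lambda b+e$, with independent $b\sim\mathcal N(0,I_q)$ and $e\sim\mathcal N(0,\Omega)$. Then $\Pi_jX=\Pi_je$. These four vectors are uncorrelated with each other because $\Omega$ is diagonal. They are uncorrelated with each $f_l^*X$ because $\Pi_j\Omega f_l=\Pi_j\Omega(if_l)=0$. Therefore $\xi_1,\dots,\xi_4$ and the vector $(Q_{f_0},\dots,Q_{f_4})$ are mutually independent. With $a_j=E\xi_j$, we obtain
$$N^{|J|/2}T_\alpha=\begin{cases}a_jEQ_{f_j}, & J=\{j\},\\[2pt] \big(\prod_{j\in J}a_j\big)\,E\prod_{j\in J}(Q_{f_j}-EQ_{f_j}), & |J|\ge2.\end{cases} \tag{11}$$
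By (10) and Jensen's inequality, $a_j\asymp1$.

Write primes for quantities under $\theta'$. The first line of (11) also holds with $f_0$ in place of $f_j$. Since $\sqrt{dN}=\rho$, it gives $|a_jEQ_{f_0}-a'_jE'Q_{f_0}|\le2\eta\rho$. Now $EQ_{f_0}\asymp\rho$ and $\eta$ is small, so $E'Q_{f_0}\asymp\rho$.

Rescale $\theta'$ so that $E'Q_{f_0}=EQ_{f_0}$. The scale factor does not depend on $f_1,\dots,f_4$, and rescaling preserves $T_\alpha$ and (11). We then have $|a_j-a'_j|\lesssim\eta$, and statement 1 follows.

A central product moment of order $l\in\{2,3,4\}$ is $O(\rho^{l/2})$. By (11), its two values differ by
$$O\big(N^{l/2}|T_\alpha(\theta)-T_\alpha(\theta')|+\eta\rho^{l/2}\big).$$
This is $O(\sqrt d\,\eta N^{l/2})$ in general. Under the assumptions of statement 4, with all $f_j=f$, it is $O(\eta N^{l/2})$. Statements 2–4 follow from $d\le\rho\le N$, since the fourth cumulant is the fourth central moment minus three times the squared variance. ∎

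**Lemma 3.** *If $\theta,\tilde\theta\in\Theta$ and $D(\theta,\tilde\theta)\le\sqrt d\,\eta$, then $\mathrm{dist}\{\mu,\mathcal E(\tilde\theta)\}\lesssim\delta^2/\sqrt\rho$.*

*Proof.* Rescale $\tilde\theta$ as in Lemma 2, which leaves $\mathcal E(\tilde\theta)$ unchanged. Let $f=\tilde u$ and $m=f^*\mu$. Lemma 2(1) gives $|m|^2\asymp\rho$. Define
$$H=EXX^*,\qquad \zeta=E[(f^*X)X],\qquad \omega=m\mu,\qquad \Psi=\zeta\zeta^*-2\omega\omega^*,$$
and define $\tilde H$ and $\tilde\Psi$ likewise under $\tilde\theta$. The Gaussian fourth moment formula reads
$$\mathrm{Cov}(Q_f,Q_g)=|f^*Hg|^2+g^*\Psi g .$$
In operator norm, $\|H\|\lesssim\rho$ and $\|H-\tilde H\|\lesssim\eta\rho$. Lemma 2(2) therefore gives $\|\Psi-\tilde\Psi\|\lesssim\delta^4+\eta\rho^2\lesssim\delta^4$.

Let $g$ be a unit vector orthogonal to $\mathcal E(\tilde\theta)$, so that $\tilde\Psi g=0$. With $x=\zeta^*g$ and $y=\omega^*g$, we have
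$$|x\zeta-2y\omega|\lesssim\delta^4 .$$
Multiply this vector by $f^*$. Since $f^*\zeta=m^2+O(1)$ and $f^*\omega=m^2$, we obtain $\{1+O(1/\rho)\}x=2y+O(\delta^4)$. For large $k_0$, it follows that $|x|^2\ge3|y|^2-O(\delta^8)$.

Multiplying instead by $g^*$ gives $|x|^2-2|y|^2=O(\delta^4)$. Hence $|m|\,|\mu^*g|=|y|\lesssim\delta^2$. ∎

*Proof of Proposition 2.* We have $D(\theta,\theta')\le2\sqrt d\,\eta$. Rescale $\theta'$ as in Lemma 2, and rotate it so that $u^*\mu'\ge0$, where $u=\mu/|\mu|$. Rotation does not change any $Q_f$.

**The mean.** For $f\in\mathcal F$, Lemma 2(4) and the trace bound in Lemma 1 show that the two values of $EQ_f-|f^*\mu|^2$ differ by $O(\delta)$. With Lemma 2(1), this gives $f^*(\mu\mu^*-\mu'\mu'^*)f=O(\delta)$.

By polarization, the compression of $\mu\mu^*-\mu'\mu'^*$ to $\mathcal E(\tilde\theta)$ has norm $O(\delta)$. By Lemma 3, applied to both $\theta$ and $\theta'$, compression changes this matrix by $O(\delta^2)$. Thus
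$$\|\mu\mu^*-\mu'\mu'^*\|\lesssim\delta. \tag{12}$$
Evaluating the quadratic form at $u$ gives $|\mu|-u^*\mu'=O(\delta/\sqrt\rho)$. Applying the matrix to $u$ then gives $|\mu-\mu'|\lesssim\delta/\sqrt\rho$.

**The covariance away from the rotation direction.** Put $B=\Sigma'-\Sigma$. Let $f=u+g$, where $u^*g=0$ and $|g|\le1$. Then $f^*\mu=|\mu|>0$, while $f^*\mu'$ has modulus $\asymp\sqrt\rho$ and argument $O(\delta/\rho)$. Rotating $f^*X$ under $\theta'$ to have positive mean therefore changes its covariance by $O(\delta/\rho)$.

By Lemma 2(3), Lemma 1 applies with $\epsilon^4\asymp\sqrt d\,\delta^4$. It yields
$$|B[f,f]|\lesssim\frac{\sqrt d\,\delta^2+\delta}{\rho}\lesssim\frac\delta{\sqrt d},\qquad \big||\Sigma[u,iu]|-|\Sigma'[u,iu]|\big|\lesssim\frac{d^{1/4}\delta}{\sqrt\rho}\lesssim\delta. \tag{13}$$
Using $f=u$ and $f=u\pm g$ bounds each of $B[u,u]$, $B[u,g]$ and $B[g,g]$ by $O(\delta/\sqrt d)$. So the compression of $B$ to the real hyperplane orthogonal to $iu$ has operator norm $O(\delta/\sqrt d)$, and hence Frobenius norm $O(\delta)$.

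**The remaining row.** By (12) and Lemma 2(1), $B[f,f]+B[if,if]=O(\delta)$ for all $|f|\le2$. Polarization gives $B[f,g]+B[if,ig]=O(\delta)$ for all unit $f$ and $g$. Take $f=u$. Then $B[iu,iu]=O(\delta)$, and $B[iu,ig]=O(\delta)$ for every unit $g$ with $u^*g=0$.

Thus $B$ has Frobenius norm $O(\delta)$ once its $(u,iu)$ and $(iu,u)$ entries are removed. By (13), those entries of $\Sigma'$ are within $O(\delta)$ of the corresponding entries of either $\Sigma$ or $\Sigma^\#$. ∎

### S4 Proof of Theorem 1

**Lower bound.** The parameters (3) lie in $\Theta$ for every $u$ when $q\ge2$. When $q<2$, take $u$ to be a coordinate vector, so that both covariances are diagonal.

The functional $\tau(\theta)=\rho\|\Sigma\|/|\mu|^2$, with the operator norm, is invariant under similarity. It satisfies $\tau(\theta_0)\le1+8t$ and $\tau(\theta_1)=1+12t$. For these two parameters, $\Sigma^\#$ is an orthogonal conjugate of $\Sigma$. Hence $|\tau(\theta')-\tau(\theta_j)|\lesssim L(\theta',\theta_j)$ whenever $L(\theta',\theta_j)\le1/2$. It follows that
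$$\ell(\theta',\theta_0)+\ell(\theta',\theta_1)\gtrsim t\quad\text{for every }\theta' .$$
Take $t=c\min(1,\sqrt N\,n^{-1/8})$ with $c$ small. Proposition 1 bounds the total variation distance by $1/2$. Integrating the last display against the minimum of the two sample densities shows that the sum of the two risks is $\gtrsim t\asymp\varepsilon_n$.

**Upper bound.** We need a uniform bound for clipped means. Results of this type are known (Depersin, 2020; Oliveira and Resende, 2023), and we include a proof of the version used here.

**Lemma 4.** *Let $\mathcal H$ be a suitably measurable class of functions such that the sets $\{h>x\}$, for $h\in\mathcal H$ and $x\in\mathbb R$, have VC dimension at most $v$. Suppose $\|h-Eh\|_{L^4}\le b$ for all $h\in\mathcal H$. Then the clipped means $\hat E h$ at scale $b$, from $n'$ independent observations, satisfy*
$$E\min\Big\{1,\ \sup_{\mathcal H}|\hat Eh-Eh|/b\Big\}\le C\sqrt{v/n'}.$$

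*Proof.* Take $b=1$ and put $a=v/n'$. We may assume $A:=a^{-1/4}\ge4$. For $x\ge0$, let $Z_x$ be the supremum of the absolute difference between empirical and true probabilities over the sets $\{h>Eh+x\}$ and $\{h\le Eh-x\}$. These sets have probability at most $p_x=\min(1,x^{-4})$.

A class of sets of VC dimension at most $v$ has $L^2$ covering numbers at most $(C/y)^{Cv}$ at radius $y\le1$, under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.4). Our sets have empirical $L^2$ norm at most $(p_x+Z_x)^{1/2}$, and $\int_0^r\sqrt{\log(C/y)}\,dy\lesssim r^{4/5}$ for $r\le1$. Symmetrization, Dudley's entropy bound and Jensen's inequality give $EZ_x\lesssim\sqrt a\,(p_x+EZ_x)^{2/5}$. Therefore
$$EZ_x\lesssim\sqrt a\,p_x^{2/5}+a^{5/6}.$$

Outside an event of probability $O(\sqrt a)$, we have $Z_2<1/4$, and then every sample median is within $2$ of the corresponding mean. In that case, integrating tail probabilities gives
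$$\sup_{\mathcal H}|\hat Eh-Eh|\le2\int_0^{A+2}Z_x\,dx+CA^{-3},$$
where the last term bounds the clipping bias. The right side has expectation $O(a^{1/2}+a^{7/12}+a^{3/4})=O(\sqrt a)$. ∎

*VC dimension.* Goldberg and Jerrum (1995) proved that a class defined by a Boolean formula in boundedly many polynomial inequalities, of bounded degree in $l$ real parameters, has VC dimension $O(l)$. Parametrize $V_j$ by an orthonormal basis padded with zeros. After denominators are cleared, the sets $\{h_\alpha>x\}$ and $\{h_\alpha-h_{\alpha^\circ}>x\}$ have this form with $l=O(d)$. Both classes therefore have VC dimension at most $v=C_1d$. Their semialgebraic parametrization also supplies the measurability needed in Lemma 4.

*Moments in the first stage.* Let $R=|\Pi_jX|^2$. As a Gaussian quadratic form, it satisfies $\|R-ER\|_{L^{64}}\lesssim\sqrt{ER}$, and $ER\gtrsim d$. By (10),
$$\|\xi_j-d/ER\|_{L^{32}}=\|\xi_j(ER-R)/ER\|_{L^{32}}\lesssim d^{-1/2}.$$
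Also $\|Q_f\|_{L^{64}}\lesssim\rho$ and $\|Q_f-EQ_f\|_{L^{64}}\lesssim\sqrt\rho$. Hölder's inequality gives
$$\|U_j-EU_j\|_{L^{16}}\lesssim\sqrt\rho+\rho/\sqrt d\lesssim\sqrt N,\qquad \|h_\alpha-Eh_\alpha\|_{L^4}\lesssim1. \tag{14}$$
These bounds, with the Hellinger continuity of Gaussian laws, make the $T_\alpha$ equicontinuous on $\Theta$. The approximate minimizers in Algorithm 1 can thus be chosen measurably from a countable dense set.

*Moments in the second stage.* Suppose $\mathrm{dist}\{\mu,\mathcal E(\tilde\theta)\}\le1$ and $\alpha\in\mathcal A(\tilde\theta)$. Mark quantities belonging to $\alpha^\circ$ with a circle. The projection $\Pi_j^\circ-\Pi_j$ has bounded rank and annihilates $\mathcal E(\tilde\theta)$. So $R^\circ-R=|(\Pi_j^\circ-\Pi_j)X|^2$ has $L^{64}$ norm $O(1)$. Since $\xi_j-\xi_j^\circ=\xi_j\xi_j^\circ(R^\circ-R)/d$, we obtain $\|U_j-U_j^\circ\|_{L^{16}}\lesssim\rho/d=\sqrt{N/d}$. Telescoping the product and using (14) gives
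$$\|h_\alpha-h_{\alpha^\circ}\|_{L^4}\lesssim d^{-1/2}. \tag{15}$$

*The risk.* We may assume $n\ge N^4$. Define
$$z_1=d^{-1/2}\sup_{\mathcal A}|\hat T_\alpha-T_\alpha(\theta)|+\frac1n,\qquad z_2=\sup_{\mathcal A(\tilde\theta)}|\check T_\alpha-T_\alpha(\theta)| .$$
Since $N^2\ge\sqrt d$, Lemma 4 and (14) give
$$E\min(1,N^2z_1)\lesssim N^2/\sqrt n .$$
Moreover $D(\theta,\tilde\theta)\le2\sqrt d\,z_1$. By Lemma 3 and Markov's inequality, $\mathrm{dist}\{\mu,\mathcal E(\tilde\theta)\}\le1$ except with probability $O(N^2/\sqrt n)$.

Condition on a first sample for which this distance bound holds. There are boundedly many indices $\alpha^\circ$, so their ordinary means have expected maximal error $O(n^{-1/2})$ by (14). Let $z_3$ be the maximal error of the clipped means in step 3. Lemma 4 and (15) give $E\min(1,\sqrt d\,z_3)\lesssim\sqrt{d/n}$, and hence $E\min(1,N^2z_3)\lesssim N^2/\sqrt n$. Removing the conditioning yields
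$$E\min(1,N^2z_2)\lesssim N^2/\sqrt n .$$

Put $\eta=2(z_1+z_2)$. The definitions of $\tilde\theta$ and $\hat\theta$ imply
$$D(\theta,\tilde\theta)\le\sqrt d\,\eta,\qquad D(\hat\theta,\tilde\theta)\le\sqrt d\,\eta,\qquad D_{\tilde\theta}(\theta,\hat\theta)\le\eta .$$
We claim that $\ell(\hat\theta,\theta)^4\lesssim\min(1,N^2\eta)$. If $N^2\eta\le c_0^4$, this is Proposition 2. Otherwise it follows from $\ell\le1$. By Jensen's inequality,
$$E\ell(\hat\theta,\theta)\lesssim(N^2/\sqrt n)^{1/4}=\sqrt d\,\sigma^{-2}n^{-1/8}.\qquad∎$$

### S5 Proof of Theorem 2

**Lower bound.** Use constant mixing proportions $1/M$ and $\Omega=I$. Let the first component be $\theta_0$ or $\theta_1$ from (3). Let the others be $(\sqrt\rho\,u_m,I)$, where $u,u_2,\dots,u_M$ are orthonormal in $\mathbb C^d$. All pairwise shape distances equal $\pi/2\ge30\sqrt K\sigma$, so both mixtures are admissible.

A mixture sample can be simulated from $n$ shapes of the first component. Hence the bound of Proposition 1 applies to the two mixtures. The largest value of $\tau$ over the components is at most $1+8t$ in one mixture and equals $1+12t$ in the other. This maximum does not depend on the labeling. The argument of Section S4 therefore gives a lower bound of order $\varepsilon_n$ for every $n$.

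**Upper bound.** Chernoff's inequality gives $P(\chi^2_{2d}>8d)\le(4e^{-3})^d\le e^{-d}$. Except with probability $ne^{-d}\le1/n$, every observation thus satisfies $|X-\mu|/|\mu|\le4\sqrt K\sigma$, where $\mu$ is its component mean. Its shape distance from $\mu$ is then less than $7\sqrt K\sigma$.

Join two observations when their shape distance is at most $14\sqrt K\sigma$. By the triangle inequality and the separation assumption, this recovers the true partition on the event above. Apply the estimator of Theorem 1 within each group.

The result agrees, except with probability $1/n$, with the procedure that is given the true labels. Conditionally on those labels, each group is an independent sample from its component. By Chebyshev's inequality, all groups have size at least $\pi_0n/2$, except with probability $O(1/n)$. Theorem 1 bounds the risk by $O(\varepsilon_n+1/n)=O(\varepsilon_n)$.

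**The consistency threshold.** Let $\sigma$ be fixed and $k\to\infty$, so that $p_n\asymp k$. If $k^4/n\to0$, apply the upper bound to $\min(n,\lfloor e^{d/2}\rfloor)$ of the observations; the risk tends to zero. Otherwise $\varepsilon_n$ stays bounded away from zero along a subsequence, and so does the minimax risk. ∎
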